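# First-Order Approximations along Thin Sets of Directions: a Sharp Denjoy–Young–Saks Theorem for Vector Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a measurable mapping from a measurable subset of $\mathbb R^n$, $n\ge2$, into $\mathbb R^m$. We prove that at almost every point either $f$ is approximately differentiable, or one fixed line lies in the closed convex recession cone of its difference quotients for all directions outside a set of capacity zero (Newtonian, or logarithmic if $n=2$). Hence an unbounded first-order approximation or a one-sided Dini bound forces approximate differentiability almost everywhere as soon as it is nondegenerate on sets of directions of dimension greater than $n-2$, however these sets depend on the point. The threshold is exact. For gauges $r^{n-2}\phi(r)$, with $\phi$ continuous, nondecreasing and decaying more slowly than every power, the exceptional directions always form a null set if and only if $\int_0\phi(r)\,dr/r<\infty$.

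**Key Words.** First-order approximations, recession cones, directional multipliers, Denjoy–Young–Saks theorem, capacity, Nikodym sets.

**AMS Classification.** 49J52, 26B05, 28A78, 90C29.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ with $n\ge 2$, let $f:S\to\mathbb R^m$, and let $\mathbb R^m$ be ordered by a convex cone $C$. For the problem

$$\text{Min } f(x),\ \text{s.t. } x\in S, \tag{1.1}$$

Khanh and Tuan [1] obtain optimality conditions in which derivatives are replaced by the approximations of [2, 3]. There $f$ may be discontinuous, approximations may be unbounded, and multipliers depend on the direction. An unbounded approximation may restrict $f$ in few directions, in one component and from one side, and all this may change arbitrarily from point to point. We ask how many directions are needed for such information to amount to a derivative.

Theorem 3.1 shows that positive capacity suffices. For a measurable real function it reads as follows. At almost every point where $f$ is not approximately differentiable, the upper and lower Dini derivatives are $+\infty$ and $-\infty$ along all rays, except for a set of directions of capacity zero, hence of Hausdorff dimension at most $n-2$. Theorems 4.1 and 4.2 give the exact integral test for this set, under a mild growth condition on the gauge.

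For $n=m=1$ the question is answered by the Denjoy–Young–Saks theorem, see [4]. Haslam-Jones [5] and Ward [6] treat real functions in the plane, and Zajíček [7] treats separable Banach spaces. These extensions concern Hadamard derivatives, so their bounds hold on open cones of directions. Closest to our work is [8], which describes the derivates along lines of a function of two variables for almost every point and almost every direction. Davies [10], refining Nikodym's construction [9], showed that uncountably many directions can be exceptional at almost every point. We know of no earlier result that locates the threshold between [8] and [10], even for continuous real functions in the plane.

For vector mappings, control of one component in each direction is known to give differentiability or approximate differentiability for monotone mappings [11], for mappings of bounded deformation and their generalizations [12, 13], and in related problems of optimal transport [14]. In these works one fixed structure is imposed on an open set. Here the directions and the multipliers may depend on the point in any manner, even nonmeasurably.

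Several known ideas enter the proofs. The half-derivative gain in Proposition 2.6 is the standard $L^2$ estimate for integrals over lines, cf. [15, 16]. Lemma 3.6 is an iteration of John–Strömberg type [17]. Controlling a martingale by its negative part is in the spirit of Burkholder [18]. The construction in Section 4 adds branching to the Perron tree as presented in [19]; the analogous integral test for projections of planar sets is due to [20, 21]. Second-order approximations and infinite-dimensional spaces are not considered.

Section 2 collects definitions and the $L^2$ estimate. Section 3 proves the alternative and applies it to approximations and to (1.1). Section 4 contains the integral test.

We write $\Sigma$ for the unit sphere of $\mathbb R^n$, $\mathbb B$ for the closed unit ball of $\mathbb R^m$ and $B(x,r)$ for open balls. The symbol $|\cdot|$ denotes Euclidean norms and Lebesgue measure, $\operatorname{av}_E$ is the mean value over $E$, and $\mathcal H^h$ is the Hausdorff measure with gauge $h$. For a cube $Q$, $kQ$ is the concentric cube with $k$ times its side. For $A\subseteq L(\mathbb R^n,\mathbb R^m)$ we put $A(u)=\{Mu:M\in A\}$. The letter $K$ denotes constants that may change from line to line.

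## 2. Preliminaries

**Definition 2.1** [2]. A set $A\subseteq L(\mathbb R^n,\mathbb R^m)$ is a first-order approximation of $f$ at $x\in S$ if, as $y\to x$ in $S$,
$$f(y)-f(x)\in A(y-x)+o(|y-x|).$$

**Definition 2.2.** Let $x\in S$ and $u\in\Sigma$. Put $\Delta_t=f(x+tu)-f(x)$ for those $t>0$ with $x+tu\in S$.

(i) $Df(x,u)$ is the set of limits of $\Delta_{t_k}/t_k$ with $t_k\to0^+$.

(ii) The recession cone $D_\infty f(x,u)$ consists of $0$ and the limits of $s_k\Delta_{t_k}/t_k$ with $s_k,t_k\to0^+$.

(iii) $\lambda\in\mathbb R^m$ is a multiplier at $(x,u)$ if $\langle\lambda,w\rangle\le0$ for all $w\in D_\infty f(x,u)$.

(iv) $f$ is approximately differentiable at $x$, with derivative $\operatorname{ap}f'(x)$, if it is differentiable at $x$ relative to a measurable subset of $S$ having density one at $x$.

**Remark 2.3.**

(i) If $f$ is bounded, $\lambda$ is a multiplier if and only if for each $\varepsilon>0$ there is $L$ such that $\langle\lambda,\Delta_t\rangle\le Lt+\varepsilon|\Delta_t|$ for all $t$. Indeed, if this fails, a limit of vectors $\Delta_t/|\Delta_t|$ with $|\Delta_t|/t\to\infty$ violates the definition. The converse is immediate.

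(ii) By separation, $\mathbb Rb\subseteq\operatorname{cl}\operatorname{co}D_\infty f(x,u)$ if and only if every multiplier is orthogonal to $b$. For $m=1$ and $b\ne0$ this means that $\limsup\Delta_t/t=+\infty$ and $\liminf\Delta_t/t=-\infty$.

**Definition 2.4.** Let $\Phi(r)=r^{2-n}$ if $n\ge3$ and $\Phi(r)=\log(4/r)$ if $n=2$. The energy of a measure $\nu$ on $\Sigma$ is
$$\|\nu\|_{\mathcal E}^2=\iint\Phi(|u-v|)\,d\nu(u)\,d\nu(v).$$
The space $\mathcal E$ consists of the signed measures whose total variation measure has finite energy. A subset of $\Sigma$ is polar (of capacity zero) if it lies in an analytic set that is null for every positive $\nu\in\mathcal E$. A property holds for quasi-every (q.e.) $u$ if it holds outside a polar set.

**Proposition 2.5.**

(i) See [22]. *On $\mathcal E$, $\|\cdot\|_{\mathcal E}$ is a norm equivalent to that of $H^{-1/2}(\Sigma)$. In particular, $\mathcal E$ is separable.*

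(ii) [23, Chapter II]. *If $h$ is a continuous nondecreasing gauge, an analytic set of positive $\mathcal H^h$ measure carries a nonzero positive measure $\nu$ with $\nu(B(u,r))\le h(Kr)$ for all $u$ and all small $r$.*

(iii) [24, Section 3.1]. *A mapping that is Lipschitz on a measurable set is approximately differentiable a.e. on it. If a mapping is approximately differentiable a.e. on a measurable set, that set is covered, up to a null set, by countably many compact sets on each of which the mapping agrees with a $C^1$ mapping.*

Part (i) expresses the fact that the kernel $\Phi$ acts on spherical harmonics of degree $l$ by a positive factor comparable to $1/(l+1)$.

For $\psi\in C_c^\infty(0,\infty)$ with $\psi\ge0$ and $\int\psi=1$, put
$$R_\nu g(x)=\int_\Sigma\int_0^\infty\psi(t)\,g(x+tu)\,dt\,d\nu(u).$$

**Proposition 2.6.**

(i) *For each bounded Borel $g$ with bounded support there is a measurable function $\mathcal Ng$ with $\|\mathcal Ng\|_2\le K\|g\|_2$ such that, for a.e. $x$,*
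$$|R_\nu g(x)|\le\|\nu\|_{\mathcal E}\,\mathcal Ng(x)\quad\text{for all }\nu\in\mathcal E.$$
*The constant is unchanged if $\psi$ is replaced by $r^{-1}\psi(\cdot/r)$.*

(ii) *For $\nu\in\mathcal E$, the Fourier multiplier of $R_\nu$ tends to zero at infinity. Hence $R_\nu$ maps weakly convergent sequences in $L^2$ with supports in a fixed ball to norm convergent ones. Moreover, $\Sigma\cap\xi^\perp$ is polar for each $\xi\ne0$.*

*Proof.* Let $\Psi(s)=\int\psi(t)e^{its}dt$ and $\Psi_\xi(u)=\Psi(\langle\xi,u\rangle)$. Since $\Psi$ is a Schwartz function,
$$\|\Psi_\xi\|_{L^2(\Sigma)}^2\le K(1+|\xi|)^{-1},\qquad\|\Psi_\xi\|_{H^1(\Sigma)}^2\le K(1+|\xi|).$$
By interpolation, $\Psi_\xi$ is bounded in $H^{1/2}(\Sigma)$ uniformly in $\xi$.

(i) For $g\in C_c^\infty$, let $\mathcal Ng(x)$ be a constant times the $H^{1/2}$ norm of $u\mapsto\int\psi(t)g(x+tu)\,dt$. Plancherel's theorem in $x$ and Proposition 2.5(i) give the claim. By monotone convergence and Fatou's lemma it extends, for positive $\nu$, to nonnegative lower semicontinuous functions in $L^2$.

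For general $g$, choose $g_k\in C_c^\infty$ and lower semicontinuous $v_k\ge|g-g_k|$ with $\|v_k\|_2\le2^{-k}$. Then
$$|R_\nu g|\le\|\nu\|_{\mathcal E}\,\mathcal Ng_k+\big\||\nu|\big\|_{\mathcal E}\,\mathcal Nv_k,$$
and $\mathcal Nv_k\to0$ a.e. Take $\mathcal Ng=\liminf\mathcal Ng_k$. The last assertion follows by scaling.

(ii) The multiplier is $\int\Psi_\xi\,d\nu$, and $\Psi_\xi\to0$ weakly in $H^{1/2}$ as $|\xi|\to\infty$. The compactness follows. Finally, $\nu(\xi^\perp)=\lim_{r\to\infty}\int\Psi_{r\xi}\,d\nu=0$. □

## 3. The alternative for measurable mappings

**Theorem 3.1.** *Let $S\subseteq\mathbb R^n$, $n\ge2$, and $f:S\to\mathbb R^m$ be measurable. For a.e. $x\in S$ at least one of the following holds.*

(i) *$f$ is approximately differentiable at $x$, and $\operatorname{ap}f'(x)u\in Df(x,u)$ for q.e. $u\in\Sigma$.*

(ii) *There is $b\ne0$ such that $\mathbb Rb\subseteq\operatorname{cl}\operatorname{co}D_\infty f(x,u)$ for q.e. $u\in\Sigma$.*

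We encode directions and multipliers by measures. Let $\mathcal P$ be the set of finite positive Borel measures $\Pi$ on $\Sigma\times\mathbb B$ whose first marginal has finite energy. Call $\Pi$ *spanning* if $\Pi\{(u,\lambda):\langle\lambda,b\rangle\neq0\}>0$ for every $b\ne0$.

Fix continuous functions $\varphi_i:\mathbb B\to[0,1]$, $i\ge1$, such that the sets $\{\varphi_i>0\}$ form a base of $\mathbb B$. Let $\Pi_i$ be the first marginal of $\varphi_i(\lambda)\Pi$. Then $\mathcal P$ is separable for the pseudometric
$$d(\Pi,\Pi')=\sum_i2^{-i}\|\Pi_i-\Pi'_i\|_{\mathcal E}.$$

Until the end of the proof of Proposition 3.3 a spanning $\Pi\in\mathcal P$ is fixed, and constants may depend on it.

**Definition 3.2.** Let $E$ be a bounded Borel set. A bounded Borel mapping $f:E\to\mathbb R^m$ is $\varepsilon$-monotone if each $x$ in a subset of full outer measure in $E$ has a measure $\Pi^x\in\mathcal P$ with $d(\Pi^x,\Pi)<\varepsilon$ such that, for $\Pi^x$-a.e. $(u,\lambda)$,
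$$\langle\lambda,f(x+tu)-f(x)\rangle\le\varepsilon\big(t+|f(x+tu)-f(x)|\big)\quad\text{whenever }t>0,\ x+tu\in E. \tag{3.1}$$

This property is preserved by passing to $(f(z+r\,\cdot)-a)/s$ with $s\ge r>0$.

**Proposition 3.3.** *There is $\varepsilon=\varepsilon(\Pi)>0$ such that every $\varepsilon$-monotone mapping is approximately differentiable a.e. on its domain.*

### 3(a). Local estimates

**Lemma 3.4.** *Let $f_k$ be $\varepsilon_k$-monotone with $\varepsilon_k\to0$. Let $Y,Y'\subseteq\mathbb R^m$, $i\ge1$ and $c>0$ satisfy*
$$\langle\lambda,a'-a\rangle\ge c(1+|a'-a|)\quad\text{for }a\in Y,\ a'\in Y',\ \varphi_i(\lambda)>0. \tag{3.2}$$
*Suppose the indicators of Borel sets $A_k\subseteq f_k^{-1}(Y)$ and $A_k'\subseteq f_k^{-1}(Y')$ converge weak-star to $\alpha$ and $\alpha'$. Then $\alpha(x)\alpha'(x+tu)=0$ for a.e. $x$, a.e. $t>0$ and $\Pi_i$-a.e. $u$.*

*Proof.* We may assume that all the sets lie in one ball. Fix $\psi$. For large $k$, (3.1) and (3.2) give $R_{\Pi^x_i}1_{A'_k}(x)=0$ for all $x$ in a subset of full outer measure in $A_k$. By Proposition 2.6(i), almost all these points satisfy
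$$R_{\Pi_i}1_{A_k'}(x)\le2^i\varepsilon_k\,\mathcal N1_{A'_k}(x).$$
Both sides are measurable, so this holds a.e. on $A_k$. Integrating over $A_k$ and using Proposition 2.6(ii), we get $\int\alpha\,R_{\Pi_i}\alpha'=0$. Since $\psi$ is arbitrary, the lemma follows. □

**Lemma 3.5.** *There is $K_0\ge2$ such that for each $\delta>0$ there are $\theta,\varepsilon_0\in(0,\frac12)$ with the following property. Let $f:E\to\mathbb R^m$ be $\varepsilon_0$-monotone, let $a\in\mathbb R^m$, and let $Q$ be a cube of side at most $s$. If*
$$|3Q\setminus\{y\in E:|f(y)-a|\le s\}|\le\theta|Q|,$$
*then $|\{y\in2Q\cap E:|f(y)-a|>K_0s\}|\le\delta\theta|Q|$.*

*Proof.* Since $\Pi$ is spanning, each unit vector of $\mathbb R^m$ has an open neighborhood $V$ and an index $i$ with $\Pi_i\ne0$ such that $\langle\lambda,b\rangle$ has one sign and stays away from zero for $b\in V$ and $\varphi_i(\lambda)>0$. Cover the unit sphere by such neighborhoods $V_1,\dots,V_p$ and put
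$$Y_l=\{a':|a'|>K_0,\ a'/|a'|\in V_l\}.$$
For large $K_0$, one of the pairs $(\mathbb B,Y_l)$ and $(Y_l,\mathbb B)$ satisfies (3.2). Fix $\psi$ supported in $(0,\frac12)$. Let $R_l$ be the adjoint of $R_{\Pi_i}$ in the first case and $R_{\Pi_i}$ itself in the second, normalized so that $R_l1=1$.

Let $\mathfrak m_l$ be the multiplier of $R_l$. If $0\le\beta\le1$ and $\int\beta\le\theta$, then for every $\rho>0$
$$\|R_l\beta\|_2^2\le\theta\sup_{|\xi|>\rho}|\mathfrak m_l(\xi)|^2+K\rho^n\theta^2.$$
Choose $\rho$ large and then $\theta$ small, so that this is at most $\delta\theta/(2p)$ for each $l$.

Suppose no $\varepsilon_0$ works. After rescaling, we have counterexamples $f_k$ with $\varepsilon_k\to0$, $a=0$, $s=1$ and $Q$ the unit cube. Along a subsequence, the indicators of $3Q\cap f_k^{-1}(\mathbb B)$ and $2Q\cap f_k^{-1}(Y_l)$ converge weak-star to $\alpha$ and $\alpha_l$. Then $\beta=1_{3Q}-\alpha$ has integral at most $\theta$, while $\sum_l\int\alpha_l\ge\delta\theta$.

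Lemma 3.4 gives $\int\alpha_lR_l\alpha=0$, and $R_l1_{3Q}=1$ on $2Q$. Hence
$$\int\alpha_l=\int\alpha_lR_l\beta\le\Big(\int\alpha_l\Big)^{1/2}\|R_l\beta\|_2.$$
So $\sum_l\int\alpha_l\le\delta\theta/2$, a contradiction. □

Fix $\theta$ and $\varepsilon_0$ corresponding to $\delta=(4\cdot18^nK_0^2)^{-1}$. We now replace an $\varepsilon_0$-monotone mapping $f:E\to\mathbb R^m$ by a mapping $g$ on all of $\mathbb R^n$.

Fix $r_*>0$. Call a dyadic cube of side at most $r_*$ *good* if every dyadic cube $Q$ of side at most $r_*$ containing it satisfies $|3Q\setminus E|\le\frac\theta2|Q|$. Let $E_*$ be the set of points of $E$ lying in arbitrarily small good cubes. As $r_*\to0$, the sets $E_*$ exhaust almost all of $E$.

Put $g=f$ on $E_*$. If there is a smallest good cube $Q$ containing $y$, let $g(y)$ be a fixed coordinatewise median of $f$ on $Q\cap E$. Put $g=0$ elsewhere. Then $g$ is bounded and Borel.

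**Lemma 3.6.** *Let $Q_0$ be a good cube of side at most $s$, and suppose that*
$$|\{y\in3Q_0\cap E:|f(y)-a|>s\}|\le\tfrac\theta2|Q_0|.$$
*Then $\operatorname{av}_{Q_0}|g-a|^2\le Ks^2$.*

*Proof.* Put $F_j=\{y\in E:|f(y)-a|>K_0^js\}$. Let $\mathcal Q_j$ be the family of good cubes $Q\subseteq Q_0$ with $|F_j\cap3Q|>\frac\theta2|Q|$, and let $G_j$ be its union. Note that $\mathcal Q_{j+1}\subseteq\mathcal Q_j$ and $Q_0\notin\mathcal Q_0$.

Let $Q$ be maximal in $\mathcal Q_j$. Its parent $\hat Q$ is good and does not belong to $\mathcal Q_j$, so Lemma 3.5 applies to $\hat Q$ at the level $K_0^js$. Since $3Q\subseteq2\hat Q$, we get $|F_{j+1}\cap3Q|\le2^n\delta\theta|Q|$.

For $Q'\in\mathcal Q_{j+1}$ inside $Q$, the set $F_{j+1}\cap3Q$ has density greater than $\theta/(2\cdot3^n)$ in $3Q'$. Vitali's covering lemma gives $|G_{j+1}\cap Q|\le2\cdot18^n\delta|Q|$. Consequently
$$|G_j|\le(2K_0^2)^{-j}|Q_0|.$$

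Consider $y\in Q_0\setminus G_j$. If $y$ has a smallest good cube, more than half of that cube lies in $E\setminus F_j$, and so $|g(y)-a|\le\sqrt m\,K_0^js$. Almost every other such $y$ lies in $E_*\setminus F_j$ by the density theorem, and the same bound holds. Summing over $j$ proves the lemma. □

Let $\mathcal K$ be the cone of matrices $M$ with $\langle\lambda,Mu\rangle\le0$ for $\Pi$-a.e. $(u,\lambda)$. Let $P$ be the orthogonal projection with kernel $\mathcal K\cap(-\mathcal K)$, and put
$$\ell(M)=-\int\langle\lambda,Mu\rangle\,d\Pi.$$
For $M\in\mathcal K$ we have $\ell(M)\ge0$, with equality only if $PM=0$.

**Lemma 3.7.** *Every smooth $F:\mathbb R^n\to\mathbb R^m$ satisfies $|\nabla^{m+1}F|\le K|\nabla^m(P\nabla F)|$ pointwise.*

*Proof.* By linear algebra it suffices to show that a homogeneous polynomial $F$ of degree $m+1$ with $P\nabla F\equiv0$ vanishes. For such an $F$ we have $\langle\lambda,\partial_uF\rangle\equiv0$ for $\Pi$-a.e. $(u,\lambda)$.

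The $m$-tuples $(u_j,\lambda_j)$ with linearly independent $\lambda_j$ have positive product measure, because $\Pi$ is spanning. For almost all of them $\partial_{u_1}\cdots\partial_{u_m}F\equiv0$. This expression is multilinear in $u_1,\dots,u_m$, and hyperplanes are polar. By Fubini's theorem it vanishes for all $u_1,\dots,u_m$. Thus $\nabla^mF\equiv0$ and $F=0$. □

For the mapping $g$ define
$$\omega(x,r)=\frac1r\inf_a\operatorname{av}_{B(x,r)}|g-a|,\qquad\Omega(x,t)=\sup_{r\ge\sqrt t}\omega(x,r).$$
We have
$$\omega(x',r')\le(r/r')^{n+1}\omega(x,r)\quad\text{if }B(x',r')\subseteq B(x,r). \tag{3.3}$$
The function $\omega$ is continuous. So is $\Omega$ for $t>0$, by (3.3). Comparing means over successive doubled balls gives, with $a=\operatorname{av}_{B(x,\sqrt t)}g$,
$$\operatorname{av}_{B(x,r)}|g-a|\le Kr\,\Omega(x,t)\quad(r\ge\sqrt t). \tag{3.4}$$

Let $\gamma_t$ be the Gaussian density with covariance $tI$, and put
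$$U(x,t)=\nabla(\gamma_t*g)(x),\qquad V=PU,\qquad\vartheta(x,t)=(\gamma_t*1_{\mathbb R^n\setminus E_*})(x).$$
By (3.4) there is $K_1$ with
$$t^{i/2}|\nabla^iU|\le K_1\Omega\quad(0\le i<m). \tag{3.5}$$

**Lemma 3.8.** *For each $\eta\in(0,1)$ there is $e=e(\eta)\in(0,\varepsilon_0]$, independent of $f$, $E$ and $r_*$, with the following property. Suppose $f$ is $e$-monotone and*
$$\sqrt t\le er_*,\qquad\vartheta(x,t)\le e,\qquad s\ge\max\{1,\Omega(x,t)\}.$$
*Then at $(x,t)$:*

(a) $\ell(U)\ge-\eta s$;

(b) *if $\ell(U)\le es$, then $t^{i/2}|\nabla^iV|\le\eta s$ for $0\le i<m$;*

(c) *if $|U|\le es$, then $\omega(x,r)\le\eta s$ for $\sqrt t\le r\le\sqrt t/\eta$.*

*Proof.* Suppose one assertion fails for a sequence of data with $e_k\to0$. With $a$ as in (3.4), rescale each $g$ to
$$g_k(y)=\frac{g(x+\sqrt t\,y)-a}{s\sqrt t}.$$
Then $\operatorname{av}_{B(0,r)}|g_k|\le Kr$ for $r\ge1$. In each fixed ball, the complement of the rescaled set $E_*$ has measure tending to zero.

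Cover a fixed ball by the rescaled dyadic cubes with side in $[1,2)$. For large $k$ they meet the rescaled $E_*$, so they are good. Since $f=g$ on $E_*$, Chebyshev's inequality verifies the hypothesis of Lemma 3.6 at a rescaled level independent of $k$. Thus $(g_k)$ is bounded in $L^2_{\rm loc}$. A subsequence converges weakly to some $g_\infty$ and generates a Young measure $(\sigma_y)$, consisting of probability measures with means $g_\infty(y)$; see [25].

Every triple $(\lambda,a,a')$ with $\langle\lambda,a'-a\rangle>0$ lies in a product $\{\varphi_i>0\}\times Y\times Y'$ satisfying (3.2), where $Y,Y'$ are rational open balls. Any weak-star limit of the indicators of $g_k^{-1}(Y)$ is at least $\sigma_y(Y)$. By Lemma 3.4, for $\Pi$-a.e. $(u,\lambda)$ and a.e. $(y,\rho)$ with $\rho>0$, we have $\langle\lambda,a'-a\rangle\le0$ for $\sigma_y\otimes\sigma_{y+\rho u}$-a.e. $(a,a')$. Integrating in $a'$ gives
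$$\langle\lambda,g_\infty(y+\rho u)\rangle\le\langle\lambda,a\rangle\quad\text{for }\sigma_y\text{-a.e. }a. \tag{3.6}$$

Let $\rho\to0$ along a sequence for which (3.6) holds and the translates of $g_\infty$ converge a.e. Then $\langle\lambda,a\rangle$ is $\sigma_y$-a.e. at least its own mean, so it equals that mean. Using $m$ independent vectors $\lambda$, we see that $\sigma_y$ is a Dirac measure. Therefore $g_k\to g_\infty$ in $L^1_{\rm loc}$. By the growth bound, all derivatives of $\gamma_1*g_k$ converge at $0$.

Integrating (3.6) in $a$ gives $\langle\lambda,\partial_ug_\infty\rangle\le0$ in the sense of distributions. So the gradients of all nonnegative mollifications of $g_\infty$ take values in $\mathcal K$, and $\ell(\nabla g_\infty)$ is a nonnegative measure. Its integral against $\gamma_1$ is the limit of $\ell(U)/s$. This excludes the failure of (a).

Under the hypothesis of (b) or (c), that measure vanishes, and hence $P\nabla g_\infty=0$. This excludes the failure of (b).

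In case (c), Lemma 3.7 shows that $g_\infty$ is a polynomial. It is affine by the growth bound, and its gradient is $\lim U/s=0$. So $g_k$ tends to a constant in $L^1_{\rm loc}$, which excludes the failure of (c). □

### 3(b). Passing through all scales

*Proof of Proposition 3.3.* We shall choose $\eta_1,\eta_2,\eta_3\in(0,1)$ depending only on $\Pi$, and take $\varepsilon=\min_je(\eta_j)$. Let $f$ be $\varepsilon$-monotone. We claim that, for every $r_*$, the set
$$E_\infty=\{x\in E_*:\sup_{r>0}\omega(x,r)=\infty\}$$
is null.

This suffices. Comparing means over successive halved balls gives $|g(x)-g(y)|\le Ks|x-y|$ for Lebesgue points $x,y$ at which $\sup_r\omega\le s$. We then apply Proposition 2.5(iii) and let $r_*\to0$.

*Step 1. Stopping.* Suppose $E_\infty$ has a density point $x_0$. Let $X_\tau$ be Brownian motion started at $x_0$. Choose $t_0\le(\varepsilon r_*)^2$ with $\mathbb P(X_{t_0}\notin E_\infty)\le\varepsilon/4$, and put $Z_\tau=(X_\tau,t_0-\tau)$.

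The nonnegative martingale $\vartheta(Z_\tau)$ reaches $\varepsilon$ with probability at most $\frac14$. If $X_{t_0}\in E_\infty$, then $\Omega(Z_\tau)\to\infty$ as $\tau\to t_0$.

Let $s>\max\{1,\Omega(Z_0)\}$. Let $\tau^*$ be the first time at which $\Omega(Z_\tau)=s$, or $\vartheta(Z_\tau)=\varepsilon$, or $t_0-\tau=t_1$. If $t_1=t_1(s)>0$ is small enough, then
$$\mathbb P\big(\Omega(Z_{\tau^*})=s\big)\ge\tfrac12. \tag{3.7}$$
Lemma 3.8 applies at $Z_\tau$ for all $\tau\le\tau^*$, with each $\eta_j$. Up to time $\tau^*$, $U(Z_\tau)$ is a bounded martingale. Below $s\to\infty$, while $x_0$ and $t_0$ stay fixed.

*Step 2. Upper estimate.* For $G=U$ or $G=V$ put
$$q_i(G)=t^i|\nabla^iG|^2,\qquad I_i(G)=\mathbb E\int_0^{\tau^*}\big(t^{i-1}|\nabla^iG|^2\big)(Z_\tau)\,d\tau.$$
Since $\partial_tG=\frac12\Delta G$, Itô's formula gives
$$\mathbb E\,q_i(G)(Z_{\tau^*})-q_i(G)(Z_0)=I_{i+1}(G)-iI_i(G)\quad(i\ge0).$$
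Applying this for $i=0,\dots,m-1$, first to $U$ and then to $V$, we obtain
$$\mathbb E|U(Z_{\tau^*})|^2\le\sum_{i<m}q_i(U)(Z_0)+I_m(U),\qquad I_m(V)\le m!\sum_{i<m}\mathbb E\,q_i(V)(Z_{\tau^*}).$$
Lemma 3.7 gives $I_m(U)\le KI_m(V)$.

The mean of $\ell(U(Z_{\tau^*}))$ does not depend on $s$, and this variable is at least $-\eta_3s$ by Lemma 3.8(a). Hence it exceeds $e(\eta_2)s$ with probability at most $\eta_3/e(\eta_2)+o(1)$. On that event we use (3.5), and on its complement Lemma 3.8(b). It follows that
$$\limsup_{s\to\infty}s^{-2}\,\mathbb E|U(Z_{\tau^*})|^2\le K_2\Big(\eta_2^2+\frac{\eta_3}{e(\eta_2)}\Big), \tag{3.8}$$
where $K_2$ depends only on $\Pi$.

*Step 3. Lower estimate.* The large oscillation in (3.7) may occur at a radius far above the current scale of the path. We show that the path also meets a large oscillation at its own scale with probability at least $\frac14$. Put
$$r_i=2^{-i}\sqrt{t_0},\qquad\tau_i=t_0-r_i^2,\qquad x_i=X_{\tau_i},\qquad\xi_i=\sup_{\tau_i\le\tau\le t_0}|X_\tau-x_i|/r_i.$$

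The variables $\zeta_l=\sup_{\tau_l\le\tau\le\tau_{l+1}}|X_\tau-x_l|/r_l$ are independent and identically distributed, with $\mathbb E\exp(2\zeta_0)<\infty$. Also $\xi_i\le\sum_{l\ge i}2^{i-l}\zeta_l$. So a sum of $k$ consecutive $\xi_i$ is at most $\sum a_l\zeta_l$, with $0\le a_l\le2$ and $\sum a_l=2k$. By Jensen's inequality its exponential has mean at most $(\mathbb E\exp(2\zeta_0))^k$. Hence there is $A=A(n)\ge1$ such that
$$\mathbb P(\xi_j,\dots,\xi_{j+k-1}>A)\le2^{-(n+3)k}\quad(j\ge0,\ k\ge1). \tag{3.9}$$

Let $\kappa=2^{-n-1}$, and let $J\le\infty$ be the first index with $\omega(x_J,2r_J)>\kappa^2s/2$. For $k\ge1$, let $O_{j,k}$ be the event that $J>j$ and some $z$ satisfies
$$|z-x_j|\le Ar_j,\qquad\omega(z,r_{j+k})>\kappa s/2.$$
This event is determined at time $\tau_j$. Given the path up to that time and such a point $z$, the probability that $|x_{j+k}-z|<r_{j+k}$ is at least $c2^{-nk}$, with $c=c(n)>0$. In that case (3.3) gives $J\le j+k$. Therefore
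$$c2^{-nk}\sum_j\mathbb P(O_{j,k})\le\sum_j\mathbb P(j<J\le j+k)\le k.$$
By (3.9) and independence, the events
$$O_{j,k}\cap\{\xi_{j+1},\dots,\xi_{j+k}>A\},\qquad j\ge0,\ k>k_0, \tag{3.10}$$
have total probability at most $c^{-1}\sum_{k>k_0}k8^{-k}$. Fix $k_0=k_0(n)$ making this at most $\frac18$.

By (3.7) and (3.9), with probability at least $\frac14$ we have $\Omega(Z_{\tau^*})=s$ and $\xi_0\le A$, and none of the events (3.10) occurs. Consider such a path and put $z=X_{\tau^*}$.

There is $r\ge\sqrt{t_0-\tau^*}$ with $\omega(z,r)>s/2$. Since $g$ is bounded, $r\le r_0$ for large $s$. Choose $i$ with $r_{i+1}<r\le r_i$. Then $\tau_i\le\tau^*$ and $\omega(z,r_i)>\kappa s/2$. Let $j\le i$ be the largest index with $\xi_j\le A$, so that $|z-x_j|\le Ar_j$.

Since the events (3.10) are excluded, either $J\le j$ or $i-j\le k_0$. Take $l=J$ in the first case and $l=j$ in the second. By (3.3),
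$$\tau_l\le\tau^*,\qquad\omega(x_l,(A+1)r_l)>c's,$$
with $c'=c'(n)>0$. Take $\eta_1=\min\{c',1/(A+1)\}$. Lemma 3.8(c) gives $|U(Z_{\tau_l})|>e(\eta_1)s$. Doob's inequality now yields, for large $s$,
$$\mathbb E|U(Z_{\tau^*})|^2\ge\tfrac14e(\eta_1)^2s^2.$$
This contradicts (3.8) if $\eta_2$, and then $\eta_3$, are chosen small enough. □

*Proof of Theorem 3.1.* Restricting $f$ can only decrease $Df$ and $D_\infty f$. By Lusin's theorem we may therefore assume that $S$ is compact and $f$ is continuous.

Fix $x$ at which (ii) fails. Let $\Gamma_x\subseteq\Sigma\times\mathbb B$ be the set of pairs $(u,\lambda)$ with $\lambda$ a multiplier at $(x,u)$. It is Borel. Indeed, for fixed $\varepsilon$ and $L$, the pairs violating the inequality of Remark 2.3(i) form the projection of a $\sigma$-compact set.

For each $b\ne0$, the projection to $\Sigma$ of $\{(u,\lambda)\in\Gamma_x:\langle\lambda,b\rangle\ne0\}$ is analytic, and it is not polar by Remark 2.3(ii). So it carries a nonzero positive measure of finite energy. The Jankov–von Neumann selection theorem [26, 18.1] lifts this measure to the set of pairs. Adding at most $m$ such lifts gives a spanning measure $\Pi^x\in\mathcal P$ carried by $\Gamma_x$.

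By separability, countably many balls $\{\Pi':d(\Pi',\Pi)<\varepsilon(\Pi)\}$ with spanning centers cover all spanning measures. Suppose $\Pi^x$ lies in the ball with center $\Pi$, and put $\varepsilon=\varepsilon(\Pi)$. Restrict $\Pi^x$ to the pairs satisfying
$$\langle\lambda,\Delta_t\rangle\le\varepsilon(Lt+|\Delta_t|)\quad\text{for all }t.$$
As $L\to\infty$ these restrictions converge to $\Pi^x$ for $d$, by dominated convergence in the energy integral. So for some integer $L$ the restriction lies in the same ball.

Thus the points where (ii) fails fall into countably many classes indexed by $(\Pi,L)$. On a Borel hull $E\subseteq S$ of such a class, $f/L$ is $\varepsilon(\Pi)$-monotone. By Proposition 3.3, $f$ is approximately differentiable a.e. on $E$.

It remains to prove the second assertion of (i). By Proposition 2.5(iii), it suffices to show the following for each compact set $F$: for a.e. $x\in F$, the Borel set
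$$W_x=\{u\in\Sigma:x+tu\notin F\text{ for all small }t>0\}$$
is polar.

Choose bounded open sets $O_k\supseteq F$ with $|O_k\setminus F|\le4^{-k}$. Choose dilates $\psi_k$ of $\psi$ whose supports shrink to $0$ and lie in $(0,\operatorname{dist}(F,\mathbb R^n\setminus O_k))$. Form $R_\nu1_{O_k\setminus F}$ with $\psi_k$. By Proposition 2.6(i), for a.e. $x$ this tends to zero for all $\nu\in\mathcal E$. For $x\in F$ and $\nu\ge0$, its lower limit is at least $\nu(W_x)$ by Fatou's lemma. Hence $\nu(W_x)=0$. □

### 3(c). Approximations and problem (1.1)

**Corollary 3.9.** *Let $S$ and $f$ be measurable. For a.e. $x\in S$ there is a polar set $N_x$ such that one of the following holds.*

(i) *$f$ is approximately differentiable at $x$, and $\operatorname{ap}f'(x)u\in\operatorname{cl}A(u)$ for every first-order approximation $A$ of $f$ at $x$ and every $u\in\Sigma\setminus N_x$.*

(ii) *There is $b\ne0$ such that $\operatorname{cl}\operatorname{co}A(u)+\mathbb Rb=\operatorname{cl}\operatorname{co}A(u)$ for all such $A$ and $u$.*

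*Proof.* We have $\Delta_t/t\in A(u)+o(1)$. Hence $Df(x,u)\subseteq\operatorname{cl}A(u)$, and $D_\infty f(x,u)$ lies in the recession cone of $\operatorname{cl}\operatorname{co}A(u)$. Apply Theorem 3.1. □

**Corollary 3.10.** *In (1.1), let $S$ and $f$ be measurable, and let $C$ be closed, convex and pointed. Let $H_x$ be the set of $u\in\Sigma$ such that $f(x+tu)-f(x)\in-C$ for all small $t>0$ with $x+tu\in S$. At a.e. $x$ for which $H_x$ is not polar, $f$ is approximately differentiable and $\operatorname{ap}f'(x)u\in-C$ for q.e. $u\in H_x$.*

*Proof.* For $u\in H_x$, both $Df(x,u)$ and $D_\infty f(x,u)$ lie in $-C$, which contains no line. Apply Theorem 3.1. □

**Example 3.11.** Let $f:\mathbb R^n\to\mathbb R^n$ be measurable. Suppose that each $x$ in a set $E$ has an invertible matrix $M_x$ and a nonpolar set $H_x\subseteq\Sigma$ such that
$$\liminf_{t\to0^+}\frac{\langle M_xu,f(x+tu)-f(x)\rangle}{t}>-\infty\quad(u\in H_x).$$
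Then $-M_xu$ is a multiplier for $u\in H_x$. Since hyperplanes are polar, Theorem 3.1(ii) fails on $E$. So $f$ is approximately differentiable a.e. on $E$.

In the plane, $H_x$ may be any Cantor set of positive dimension, by Theorem 4.1 below. The results of [5]–[8] do not apply, since $H_x$ may be null and only one varying component is controlled. Those of [11]–[14] do not apply, since nothing is assumed on an open set.

**Example 3.12.** Let $f$ be the indicator of a countable dense set. At each point outside that set, $f$ vanishes along all but countably many rays, yet $f$ is nowhere continuous. Thus approximate differentiability cannot be replaced by Fréchet differentiability in Theorem 3.1.

## 4. The size of the exceptional set of directions

In this section $\phi:(0,1]\to(0,\infty)$ is continuous and nondecreasing, and $h(r)=r^{n-2}\phi(r)$.

### 4(a). Convergent case

**Theorem 4.1.** *If $\int_0^1\phi(r)\,dr/r<\infty$, every polar set is $\mathcal H^h$-null. In particular, the exceptional sets of directions in Theorem 3.1 are $\mathcal H^h$-null and have Hausdorff dimension at most $n-2$.*

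*Proof.* Suppose an analytic set has positive $\mathcal H^h$ measure, and take $\nu$ from Proposition 2.5(ii). For a small $\rho>0$ and all $u$,
$$\int\Phi(|u-v|)\,d\nu(v)\le K+K\int_0^\rho\nu(B(u,r))\,r^{1-n}\,dr.$$
The right-hand side is bounded by the assumption on $\phi$. So $\nu\in\mathcal E$, and the set is not polar. For the dimension bound, take $\phi(r)=r^a$ with $a>0$. □

### 4(b). Divergent case

**Theorem 4.2.** *Assume that $\int_0^1\phi(r)\,dr/r=\infty$ and that $\log\phi(r)/\log r\to0$ as $r\to0$. Then there are a continuous function $f:\mathbb R^n\to\mathbb R$ and a compact set $E$ of positive measure such that:*

(i) *$f$ is approximately differentiable at almost no point of $E$;*

(ii) *each $x\in E$ has a set $H_x\subseteq\Sigma$ with $\mathcal H^h(H_x)>0$ such that $x+tu\notin E$ and $f(x+tu)\le f(x)$ for $u\in H_x$ and $0<t\le1$.*

*Proof.* We work in the plane until the last step.

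*Step 1. The schedule.* If $\phi(0^+)>0$, it suffices to treat $1/(1+|\log r|)$ instead. So assume that $\phi(0^+)=0$, and normalize $\phi(1)=1$. Put
$$N_q=\max\{j\ge0:\phi(2^{-j})\ge2^{-q}\},\qquad n_q=2+\lfloor(N_q-N_{q-1})/2\rfloor.$$
Since $\phi(2^{-j})<2^{1-q}$ for $N_{q-1}<j\le N_q$, the hypotheses give
$$\sum_{q\ge1}n_q2^{-q}=\infty,\qquad N_q/q\to\infty,\qquad n_1+\dots+n_q\le2q+N_q/2. \tag{4.1}$$

The construction proceeds in phases $q=1,2,\dots$. Phase $q$ consists of one *branching* followed by $n_q$ *halvings*. Group the phases into consecutive finite nonempty stages $k=1,2,\dots$, and put
$$\beta_q=10^{-3}\,12^{-k}\,2^{-q}\quad\text{for }q\text{ in stage }k.$$
By (4.1) each stage can be chosen so long that $\sum n_q\beta_q\ge10$ over it. Note that $k\le q$ and $\beta_{q+1}\le\beta_q/2$.

*Step 2. Families of lines.* Identify $z=(a,b)$ with the line $t\mapsto\pi_t(z)=a+bt$. For a center $z$ and parameters $(l,\tau)$, consider the segment
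$$\{z+s(\tau,-1):|s|\le l\}.$$
For $t<\tau$, its image under $\pi_t$ is the interval with center $\pi_t(z)$ and radius $l(\tau-t)$.

Fix $p\in[0,1)$. Let $d_k$ be the right endpoint of the half-open dyadic interval of length $2^{-k}$ containing $p$, and put $T_k=d_k+2^{-k}$. Then $T_0=2$, $T_k$ decreases to $p$, and $0<T_{k-1}-T_k\le1$.

Start with the single center $0$ and $(l,\tau)=(1,2)$. During stage $k$, the parameter $\tau$ decreases from $T_{k-1}$ to $T_k$. It changes only at halvings, by amounts proportional to the current $\beta_q$. Each decrement is therefore at most $\beta_q/10$. In phase $q$ of stage $k$ the two operations are as follows.

- A branching replaces each center $z$ by $z\pm\beta_ql\,(1,0)$, and replaces $l$ by $(1+2^k\beta_q)l$.
- A halving, which lowers $\tau$ to $\tau'$, replaces each center $z$ by $z\pm\frac l2(\tau,-1)$, and replaces $l$ by $\frac l2\cdot\frac{\tau-d_k}{\tau'-d_k}$.

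The first $k$ stages depend only on the dyadic interval of length $2^{-k}$ containing $p$.

We have $\tau-p\ge\tau-d_k\ge2^{-k}$. So at a branching, the $\pi_p$-image of *each* child segment contains that of its parent. At a halving, the images of the two children together cover that of the parent, because $(\tau-t)/(\tau'-t)$ increases with $t$ and $p\le d_k$.

Each halving multiplies $l$ by a factor between $0.5$ and $0.51$. All branchings together multiply it by at most $1.01$. The factors $(\tau-d_k)/(\tau'-d_k)$ in one stage have product at most $3$. Hence after operation number $j$, in phase $q$ of stage $k$, there are $2^j$ centers, counted with multiplicity, and
$$2^{q-j}\le l\le1.01\cdot3^k\,2^{q-j}. \tag{4.2}$$

*Step 3. Displacement of descendants.* Let $z$ be a center after an operation of phase $q$, with current parameters $(l,\tau)$. Let $z^\infty$ be the limit of a chain of its descendants. The slopes of $z$ and $z^\infty$ differ by at most
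$$\sum_{i\ge0}0.505\cdot0.51^i\,l\le1.04\,l.$$

Later halvings contribute to $|\pi_\tau(z^\infty-z)|$ at most
$$\sum_{i\ge0}0.505\cdot0.51^i\,l\cdot\frac{i\beta_q}{10}\le0.11\,\beta_ql.$$
Later branchings contribute at most $1.01\,\beta_ql$. If the last operation was a branching, at least two halvings precede the next one, and this bound improves to $0.27\,\beta_ql$. Thus
$$|\pi_\tau(z^\infty-z)|\le\begin{cases}1.2\,\beta_ql&\text{in all cases},\\0.4\,\beta_ql&\text{just after a branching}.\end{cases} \tag{4.3}$$

*Step 4. The rays lie in a small set.* Consider a halving in stage $k$ that lowers $\tau$ to $\tau'$, and let $l$ be the new parameter. By Step 3, for $\tau'\le t\le\tau$ every limit line lies within vertical distance $2\beta_ql$ of one of the $2^j$ lines given by the new centers.

By (4.2), these closed strips have total vertical width at most $5\cdot10^{-3}\cdot4^{-k}$. The intervals $[\tau',\tau]$ of one stage have total length at most $1$. Summing over the $2^k$ dyadic intervals and over $k$, we find that all the strips together have area at most $5\cdot10^{-3}$.

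Enclose the strips in an open set $G$ of area less than $\frac12$, and put
$$E=([0,\tfrac12]\times[-1,1])\setminus G.$$
This set is compact and has positive measure. For each $p$, the part of any limit line over $p<t\le2$ lies in $G$. The parts over $p+s\le t\le p+1$ involve only stages with $2^{2-k}\ge s$, hence only finitely many strips. Their distance from $E$ is therefore at least some $\rho(s)>0$, uniformly in $p$. We may take $\rho$ nondecreasing.

*Step 5. Many lines pass through each point.* Let $x=(p,y)\in E$. The $\pi_p$-image of the initial segment contains $y$. At each halving keep one child whose image contains $y$, and at each branching keep both children. This gives limit lines through $x$ with slopes $b_\sigma$, indexed by $\sigma\in\{0,1\}^{\mathbb N}$.

Suppose $\sigma$ and $\sigma'$ first differ at place $q$, and let $(l,\tau)$ be the parameters just after that branching. The two centers have $\pi_\tau$-values at least $1.9\,\beta_ql$ apart. By (4.3), the limit lines have $\pi_\tau$-values at least $\beta_ql$ apart. Both lines pass through $x$, and $\tau-p\le2$. So (4.1) and (4.2) give
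$$|b_\sigma-b_{\sigma'}|\ge\tfrac12\beta_ql\ge s_q:=\tfrac12\,10^{-3}\,96^{-q}\,2^{-N_q/2}. \tag{4.4}$$
The sequence $s_q$ decreases to zero, and $s_q2^{N_q}\to\infty$.

Let $\mu_x$ be the law of $b_\sigma$ under fair coin tossing. By (4.4), a set of diameter less than $s_q$ has $\mu_x$-measure at most $2^{-q}$.

*Step 6. The function.* Let $W$ be a bounded, uniformly continuous function on $\mathbb R$ that is nowhere approximately differentiable on $(0,1)$. Such functions exist by Jarník's theorem, see [27]. Let $w$ be its modulus of continuity.

Since $\rho$ is positive and nondecreasing, there is a continuous nondecreasing function $\chi$ with $\chi(0)=0$ and $\chi(\rho(s))\ge w(s)$ for $0<s\le1$. Put
$$f(t,y)=W(t)-\chi\big(\operatorname{dist}((t,y),E)\big).$$
By Step 4, for $x\in E$ and $0<s\le1$ we have $x+s(1,b_\sigma)\notin E$ and $f(x+s(1,b_\sigma))\le f(x)$.

In $\mathbb R^n$, let $f$ depend only on the first two coordinates and replace $E$ by $E\times[0,1]^{n-2}$. Let $H_x$ consist of the normalized vectors $(1,b_\sigma,v)$ with $v\in[0,1]^{n-2}$. Normalization is bi-Lipschitz on this bounded set, with some constant $K_3$. Equip $H_x$ with the image of the product of $\mu_x$ and Lebesgue measure.

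Consider a set of small diameter $r$, and choose $q$ with $s_{q+1}\le K_3r<s_q$. Its mass is at most $2^{-q}(K_3r)^{n-2}$. For small $r$ we also have $r\ge2^{-N_{q+1}}$, so that $\phi(r)\ge2^{-q-1}$. The mass is thus at most $Kh(r)$, and $\mathcal H^h(H_x)>0$. This proves (ii).

If (i) failed, Proposition 2.5(iii) would make $f$ Lipschitz on a subset of $E$ of positive measure. On $E$ we have $f(x)=W(x_1)$. By Fubini's theorem, $W$ would be Lipschitz on a subset of $(0,1)$ of positive measure, and so approximately differentiable somewhere in $(0,1)$. This contradiction proves (i). □

**Remark 4.3.** In Theorem 4.2, the number $1$ is a multiplier at $(x,u)$ for all $u\in H_x$. Hence, when $\log\phi(r)/\log r\to0$, Theorem 3.1 holds with "q.e." replaced by "$\mathcal H^h$-a.e." if and only if $\int_0^1\phi(r)\,dr/r<\infty$. The same is true of Corollary 3.10, already for continuous $f$ and $C=\mathbb R_+$. For instance, $h(r)=r^{n-2}(1+|\log r|)^{-a}$ with $a\ge0$ is admissible exactly when $a>1$.
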